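# The cure model with a linear hazard and unspecified incidence: minimax rates under short follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the mixture cure model in which the susceptible individuals follow Aalen's linear hazard model, while the probability of being susceptible is an unspecified measurable function of the covariates. Follow-up ends at a time $\tau\le 1$, when most of the susceptibles may still be event-free. We assume that the covariates in the hazard have a density bounded from below on a cube, that the hazards are bounded away from zero and infinity, and that the probability of being susceptible is bounded away from zero. Censoring is independent and spares a fixed fraction of the sample until $\tau$. Let $\delta\le1$ be a lower bound on the covariate effect on the hazard, and let $\varepsilon\le1$ bound the departure from linearity. When the bounds defining the model are wide enough, the minimax risk for the cure fraction is of order
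$$\min\Big\{1,\ \frac{(n\tau)^{-1/2}+\varepsilon}{\tau^{2}\delta^{3}}\Big\},$$
uniformly in $n,\tau,\delta,\varepsilon$. Under exact linearity, uniformly consistent estimation is therefore possible if and only if $n\tau^5\delta^6\to\infty$. The rate is attained by an estimator that uses neither $\delta$ nor $\varepsilon$, and by confidence intervals with finite-sample coverage that do not use $\delta$. At interior parameters with proportional hazards, the same procedures attain the locally optimal rate, in which $\delta^2$ replaces $\delta^3$. For fixed $\tau$ and exact linearity, we construct an estimator that is semiparametrically efficient at every interior parameter with a nonzero covariate effect.

## 1. Introduction

A cure model describes a population in which some individuals never experience the event under study. In the mixture version, an individual with covariates $X$ is susceptible with probability $\pi(X)$, and then has cumulative hazard $A(t,X)$. Her event time $T^*$ satisfies
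$$Q_t(X):=P(T^*\le t\mid X)=\pi(X)\{1-e^{-A(t,X)}\}.\tag{1.1}$$
The function $\pi$ is called the incidence, $A$ the latency, and $\psi=1-E\,\pi(X)$ the cure fraction. Amico and Van Keilegom (2018) review the subject.

The basic difficulty is that a cured individual looks like a susceptible one whose event has yet to occur. The usual remedy is to assume sufficient follow-up, meaning that the study outlasts the susceptible lifetimes. This assumption underlies nonparametric estimation of the incidence (Maller and Zhou, 1992; Xu and Peng, 2014) and the large-sample theory of the logistic–Cox model (Fang et al., 2005; Lu, 2008). Without it, one may extrapolate from a study that ends well into the tail (Escobar-Bach and Van Keilegom, 2019), or use a parametric latency (Meeker, 1987; Silva-Resende et al., 2026). Regression structure can also restore identifiability. See Li et al. (2001) and Hanin and Huang (2014), and Finkelstein et al. (1993) for the related problem of Cox regression under right truncation. These last results do not say how much data is needed.

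Stoltenberg (2020) proposed to combine a logistic incidence with the linear hazard of Aalen (1980),
$$A(t,X)=Z'B(t)=B_0(t)+Z_1B_1(t)+\cdots+Z_{q-1}B_{q-1}(t).\tag{1.2}$$
He works with bounded hazards on a finite interval $[0,\tau]$, so follow-up in his setting is never sufficient. Whatever the data then say about cure must come from the logistic link or from the linearity in (1.2).

In this paper we determine what linearity alone delivers, by leaving $\pi$ unspecified. Under the assumptions of Section 2.1, the cure fraction can be estimated at rate $n^{-1/2}$ from arbitrarily short follow-up, provided the covariates affect the hazard. If the effect has size $\delta$, the worst-case error is of order $(n\tau^5\delta^6)^{-1/2}$, and a departure from linearity of size $\varepsilon$ adds $\varepsilon/(\tau^2\delta^3)$. To our knowledge, matching bounds of this kind have not been available for a cure model in which both the incidence and the time course of the hazard are nonparametric.

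The exponents come from the expansion $1-e^{-A}=A-A^2/2+A^3/6-\cdots$. The free functions $\pi$ and $B$ can absorb the effect of a change of cure fraction on the first two terms. In the worst case what remains has size $(\tau\delta)^3$, and it must be detected against noise of size $(\tau/n)^{1/2}$. The main work is to show that no further cancellation is possible, even between distant parameters with irregular coefficients.

The paper is organised as follows. Section 2 states the assumptions and defines the estimator. Section 3 contains a deterministic stability inequality, whose key lemma is proved in Appendix A. Section 4 gives the finite-sample upper and lower bounds. In Section 5 we hold $\tau$ fixed and construct an efficient estimator.

## 2. Linear hazard cure models

### 2.1. The model

Fix $q\ge2$ and $L\ge2$, and let $0<\tau\le1$ and $0\le\varepsilon\le1$. Since $L$ is arbitrary, the bound on $\tau$ only fixes the unit of time. The covariate $X$ is a Euclidean vector with $Z_1,\dots,Z_{q-1}$ among its components, and $Z=(1,Z_1,\dots,Z_{q-1})'$. Put $\mathcal Z=\{1\}\times[0,1]^{q-1}$. Let $\mathcal B$ be the set of functions $B:[0,\tau]\to\mathbb R^q$ with $B(0)=0$ and
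$$(t-s)/L\le z'\{B(t)-B(s)\}\le L(t-s),\qquad 0\le s\le t\le\tau,\ z\in\mathcal Z.$$
It is compact in the supremum norm $\|\cdot\|$.

**Assumption 1.** $Z$ takes values in $\mathcal Z$, and its law dominates $1/L$ times the uniform law there.

**Assumption 2.** $\pi$ is measurable, with values in $[1/L,1]$.

**Assumption 3.** Equation (1.1) holds with $A$ continuous in $t$, and $|A(t,X)-Z'B(t)|\le\varepsilon t$ on $[0,\tau]$, where $B\in\mathcal B$.

**Assumption 4.** The censoring time $T^c$ is independent of $(T^*,X)$. Its unknown survival function $G=e^{-\Lambda}$ is continuous, with $G(0)=1$ and $G(\tau)\ge1/L$.

We observe $n$ independent copies of $X$, of $T=\min(T^*,T^c,\tau)$, and of the processes $N$ and $N^c$ that count observed events and censorings on $[0,\tau]$. The parameter $\theta$ consists of $\pi,A,B,G$ and the law of $X$. The size of the covariate effect is
$$\delta(B)=\tau^{-1}\max_{1\le l\le q-1}\ \sup_{t\le\tau}|B_l(t)|\ \le L.$$
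For time-constant regression coefficients, this is the largest absolute slope. We write $\Theta(\tau,\delta,\varepsilon)$ for the set of parameters that satisfy Assumptions 1–4 and have $\delta(B)\ge\delta$.

A parameter is *interior* if $\sup\pi<1$ and the assumptions hold with some $L'<L$. We call $B$ *proportional* if $B(t)=B_0(t)\vartheta$ for a fixed vector $\vartheta$; this includes constant hazards. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $L$ and $q$, and $\asymp$ means equality up to such factors. Sample means are denoted by $\mathbb P_n$.

### 2.2. Eliminating the incidence

For $B\in\mathcal B$ define
$$F_t(z)=1-e^{-z'B(t)},\qquad H_t(z)=F_t(z)/F_\tau(z),$$
and write $\tilde F,\tilde H$ for the same functions of $\tilde B$. Note that $F_t\asymp t$ and $F_t\le1-e^{-L}$.

The weighted process $W(t)=N(t)/G(T)$ has $E\{W(t)\mid X\}=Q_t(X)$. When $\varepsilon=0$, this gives
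$$E\{W(t)-W(\tau)H_t(Z)\mid X\}=0,\qquad \psi=1-E\{W(\tau)/F_\tau(Z)\},\tag{2.1}$$
and $\pi$ appears in neither equation. Let $\hat\Lambda$ be the Nelson–Aalen estimator of $\Lambda$, and let $\hat W$ be $W$ with $G$ replaced by $\max(e^{-\hat\Lambda},1/L)$. Put
$$\Psi_n(\tilde B)=\tau^{-1}\sup_{t,R}\big|\mathbb P_n\,1_R(Z)\{\hat W(t)-\hat W(\tau)\tilde H_t(Z)\}\big|,\qquad 
\psi_n(\tilde B)=1-\mathbb P_n\frac{\hat W(\tau)}{\tilde F_\tau(Z)},$$
where $t\le\tau$ and $R$ ranges over the rectangles in $\mathcal Z$. We let $\hat B$ be a measurable minimiser of the continuous function $\Psi_n$ on $\mathcal B$, and let $\hat\psi$ be $\psi_n(\hat B)$ truncated to $[0,1]$.

Fitting a truncated distribution and then inflating the observed count is a classical device (Sanathanan, 1977). Inverse censoring weights were used in cure regression by Burke and Patilea (2021).

## 3. A stability inequality

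The data determine the truncated distributions $H_t$, so we must bound $\|\tilde B-B\|$ in terms of
$$\rho(B,\tilde B)=\sup_{t\le\tau,\ z\in\mathcal Z}|\tilde H_t(z)-H_t(z)|.$$
Write $D_t=\tilde F_tF_\tau-F_t\tilde F_\tau=F_\tau\tilde F_\tau(\tilde H_t-H_t)$, and $\partial_l=\partial/\partial z_l$.

**Lemma 3.1.** *For $l\ge1$ and $k\le3$, $\ \sup_z|\partial_l^kD_t(z)|\le C\sup_z|D_t(z)|$.*

*Proof.* As a function of $z_l\in[0,1]$, $D_t$ is a linear combination of six exponentials $e^{x_iz_l}$ with $|x_i|\le2L$. It therefore solves $\prod_{i=1}^6(\partial_l-x_i)D=0$. The solutions of this equation and their derivatives depend continuously on $(x_i)$ and on the initial vector in $\mathbb R^6$. A nonzero initial vector gives a nonzero solution. The ratio of the two suprema is thus continuous on the product of $[-2L,2L]^6$ and the unit sphere, and hence bounded. ∎

For real numbers $r$ and $h$, define
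$$g_2(f)=\frac1{1-f},\qquad g_3(f)=\frac{2-f}{(1-f)^2},\qquad E_k(f,y)=(y+h)^kg_k(rf)-y^kg_k(f).$$
The next lemma says that $E_2$ and $E_3$ cannot both be nearly constant along a nontrivial curve unless $r$ is near one.

**Lemma 3.2.** *Let $L_1\ge2$, $r\in[1/L_1,L_1]$ and $0<\max(1,r)\bar f\le1-1/L_1$. Let $y:(0,\bar f]\to\mathbb R$ be continuous, with $|y|\le L_1$ and $|y+h|\le L_1$. Suppose that for some numbers $h_2,h_3,\omega$,*
$$|E_k(f,y(f))-h_k|\le\omega/f,\qquad 0<f\le\bar f,\quad k=2,3.\tag{3.1}$$
*Then $|r-1|V^3\le C\omega$, where $V=\sup_f f\max\{|y(f)|,|y(f)+h|\}$ and $C$ depends only on $L_1$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *For all $B,\tilde B\in\mathcal B$ with $\delta(B)>0$,*
$$\frac{\|\tilde B-B\|}{\tau}\le C\,\frac{\rho(B,\tilde B)}{\tau^2\delta(B)^j}\tag{3.2}$$
*holds with $j=3$. If $B$ is proportional, it holds with $j=2$, whether or not $\tilde B$ is proportional.*

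*Proof.* Write $\rho=\rho(B,\tilde B)$, $\delta=\delta(B)$ and $r(z)=\tilde F_\tau(z)/F_\tau(z)\asymp1$. Then
$$\tilde F_t-rF_t=\tilde F_\tau(\tilde H_t-H_t)=O(\tau\rho).\tag{3.3}$$
It follows that $\|\tilde B-B\|\le C\tau(\rho+\sup_z|r(z)-1|)$. So it suffices to bound $|r(z)-1|$ at each $z$.

Choose $l\ge1$ with $\sup_t|B_l(t)|=\tau\delta$. We have
$$\log\tilde F_t-\log F_t-\log r=\log(1+U_t),\qquad U_t=D_t/(F_t\tilde F_\tau).$$
Since $|\partial_l^kF_t|\le CF_t$, and likewise for $\tilde F_t$, the derivatives of $U_t$ of orders zero to three are bounded. By Lemma 3.1 they are also $O(\tau\rho/t)$. As $1+U_t\asymp1$, we obtain
$$\partial_l^k\log\tilde F_t-\partial_l^k\log F_t=\partial_l^k\log r+O(\tau\rho/t),\qquad k=1,2,3.\tag{3.4}$$

Now fix $z$, and use $f=F_t(z)\asymp t$ as the time variable, with $\bar f=F_\tau(z)$. Differentiation gives
$$y:=\partial_l\log F_t=B_l(t)\frac{1-f}{f},\qquad \partial_l^2\log F_t=-y^2g_2(f),\qquad \partial_l^3\log F_t=y^3g_3(f).$$
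The same formulas hold for $\tilde F_t$, in terms of $\tilde f$ and $\tilde y$. Put $r=r(z)$ and $h=\partial_l\log r(z)$. By (3.3) and (3.4), $\tilde f=rf+O(\tau\rho)$ and $\tilde y=y+h+O(\tau\rho/f)$. The quantities $y,\tilde y,h$ are bounded, and $f,\tilde f,rf$ are at most $1-e^{-L}$. Substituting in (3.4) for $k=2,3$ therefore gives (3.1) with $\omega=C\tau\rho$. Since $fy=(1-f)B_l$, we have $V\ge c\tau\delta$. Lemma 3.2 now proves the case $j=3$.

If $B$ is proportional, then $y=y_0\chi(f)$, where $y_0=B_l(\tau)/z'B(\tau)$ satisfies $|y_0|\ge\delta/L$, and
$$\chi(f)=-f^{-1}(1-f)\log(1-f)=1-f/2-f^2/6+O(f^3).$$
Put $\nu=h^2+|hy_0|+|r-1|y_0^2$. Expanding,
$$E_2(f,y_0\chi)=(h^2+2hy_0\chi)g_2(rf)+y_0^2\chi^2\{g_2(rf)-g_2(f)\}=d_0+d_1f+d_2f^2+O(\nu f^3),$$
with
$$d_1=rh^2+(2r-1)hy_0+(r-1)y_0^2,\qquad d_2=rd_1-hy_0/3.$$
Thus $|hy_0|\le C(|d_1|+|d_2|)$. One of $h^2$ and $|r-1|y_0^2$ is at most $C|hy_0|$, according as $|h|\le|y_0|$ or not, and the formula for $d_1$ then bounds the other. Hence $\nu\le C(|d_1|+|d_2|)$.

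On $[x/2,x]$ the oscillation of $d_1f+d_2f^2$ is at least $c(|d_1|x+|d_2|x^2)$. Take $x$ to be a sufficiently small constant times $\tau$. The oscillation of $E_2(f,y_0\chi)$ is then at least $c\nu\tau^2$, while by (3.1) it is at most $C\rho$. Therefore $|r-1|\delta^2\le C\rho/\tau^2$. ∎

**Corollary 3.4.** *Let $\varepsilon=0$. If $\delta(B)>0$, the law of the observations determines $B$, $\pi$ (almost surely) and $\psi$ within $\Theta(\tau,0,0)$. If $\delta(B)=0$ and $\theta$ is interior, it does not determine $\psi$.*

*Proof.* The law determines $G$ and $Q_t(X)$. It therefore determines $H_t=Q_t/Q_\tau$, on all of $\mathcal Z$ by continuity. Theorem 3.3 gives $B$, and then $\pi=Q_\tau/F_\tau$. If $\delta(B)=0$, then $F_t$ is free of $z$, and for $r$ near one the pair $(\pi/r,\,rF_t)$ belongs to the model and gives the same law. ∎

## 4. Shrinking follow-up

The results of this section hold for every $n$, so $\tau,\delta,\varepsilon$ may depend on $n$ in any way. Put
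$$e_n=(n\tau)^{-1/2}+\varepsilon,\qquad \mathcal R_j(\delta)=\min\{1,\ e_n/(\tau^2\delta^j)\},\qquad \mathcal R_j(0)=1.$$

### 4.1. Upper bounds

The population version of $\Psi_n$ is $\Psi(\tilde B)=\tau^{-1}\sup_{t,R}|E\,1_R(Z)\pi F_\tau(H_t-\tilde H_t)|$.

**Lemma 4.1.** *Let $\theta\in\Theta(\tau,0,\varepsilon)$. Then $\Psi(\tilde B)\ge c\rho(B,\tilde B)$ for all $\tilde B\in\mathcal B$. Moreover, there are a constant $C_0=C_0(L,q)$ and a random variable $\xi$ with $E\xi\le C_0e_n$ such that, for all $\tilde B\in\mathcal B$,*
$$|\Psi_n(\tilde B)-\Psi(\tilde B)|\le\xi,\qquad |\psi_n(\tilde B)-1+E(\pi F_\tau/\tilde F_\tau)|\le\xi.$$

*Proof.* Let $(t,z)$ maximise $|D_t(z)|$. The maximum is at least $c\tau^2\rho(B,\tilde B)$. By Lemma 3.1, $D_t$ keeps its sign and at least half of its maximal size on some cube $R\subset\mathcal Z$ of side $c$. Since $F_\tau(\tilde H_t-H_t)=D_t/\tilde F_\tau$, Assumptions 1 and 2 give the first claim.

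For the second claim there are three errors to bound. First, $P(T=\tau)\ge c$, so the martingale representation of the Nelson–Aalen estimator (Andersen et al., 1993, Section IV.1) and Doob's inequality give $E\|\hat\Lambda-\Lambda\|^2\le C/n$. Replacing $\hat W$ by $W$ changes $\Psi_n$ and $\psi_n$ by at most $C\tau^{-1}\|\hat\Lambda-\Lambda\|\,\mathbb P_nN(\tau)$. This has mean at most $C(n\tau)^{-1/2}$, because $E\{\mathbb P_nN(\tau)\}^2\le EN(\tau)\le C\tau$.

Second, the functions $\tilde H_t$ and $\tau/\tilde F_\tau$ are bounded. Uniformly in $z$ and $\tau$, they are Lipschitz in the bounded parameter $(\tilde B(t),\tilde B(\tau))/\tau\in\mathbb R^{2q}$. Rectangles and half-lines are Vapnik–Chervonenkis classes. Hence the functions
$$1_R(Z)\{W(t)-W(\tau)\tilde H_t(Z)\}\quad\text{and}\quad \tau W(\tau)/\tilde F_\tau(Z)$$
form a class with envelope $CN(\tau)$ and polynomial uniform covering numbers, with constants free of $\tau$. For such a class, the expected supremum of $|\mathbb P_n-E|$ is at most $Cn^{-1/2}$ times the $L^2$-norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). After division by $\tau$ this is $C(n\tau)^{-1/2}$.

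Third, $|Q_t-\pi F_t|\le\varepsilon\tau$, which contributes at most $C\varepsilon$. ∎

We obtain a confidence interval by inverting the criterion, as is done in weakly identified moment models (Stock and Wright, 2000). For $0<\alpha<1/2$ put $\xi_\alpha=C_0e_n/\alpha$. Let $I_n$ be the convex hull of the points of $[0,1]$ that lie within $\xi_\alpha$ of $\psi_n(\tilde B)$ for some $\tilde B\in\mathcal B$ with $\Psi_n(\tilde B)\le\xi_\alpha$.

**Theorem 4.2.** *For every $n$ and every $\theta\in\Theta(\tau,0,\varepsilon)$,*
$$E|\hat\psi-\psi|+\tau^{-1}E\|\hat B-B\|\le C\,\mathcal R_3(\delta(B)),$$
$$P(\psi\in I_n)\ge1-\alpha,\qquad E|I_n|\le(C/\alpha)\,\mathcal R_3(\delta(B)).$$
*If $B$ is proportional, $\mathcal R_3$ may be replaced by $\mathcal R_2$.*

*Proof.* Since $\Psi(B)=0$, Lemma 4.1 gives $\Psi_n(B)\le\xi$ and $|\psi_n(B)-\psi|\le\xi$. So $\psi\in I_n$ whenever $\xi\le\xi_\alpha$, and Markov's inequality gives the coverage.

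The errors and the length are bounded by a constant, so we may assume $\delta(B)>0$. For any $\tilde B\in\mathcal B$, Lemma 4.1 and Theorem 3.3 give
$$|\psi_n(\tilde B)-\psi|+\frac{\|\tilde B-B\|}{\tau}\le\xi+C\frac{\|\tilde B-B\|}{\tau}\le C\,\frac{\Psi_n(\tilde B)+\xi}{\tau^2\delta(B)^j}.$$
Apply this to $\hat B$, for which $\Psi_n(\hat B)\le\Psi_n(B)\le\xi$, and to every $\tilde B$ with $\Psi_n(\tilde B)\le\xi_\alpha$. Then take expectations. ∎

### 4.2. Lower bounds

We need pairs of models that have different cure fractions but nearly the same $Q_t$. Let $p_0$ and $p_1$ be analytic functions of $s$, with $p_0=s+O(s^2)$ and $p_1=-s^2/2+O(s^3)$. For $u\ge1$ with $up_0<1$, and for $\zeta>-1$, define
$$a_u=-\log(1-up_0),\qquad b_u=\frac{p_0+up_1}{1-up_0},\qquad \Phi_u(s,\zeta)=\frac{1-e^{-a_u-b_u\zeta}}{u+\zeta}.$$

**Lemma 4.3.** *As $\zeta\to0$ and as $s\to0$, respectively,*
$$\Phi_u=p_0+p_1\zeta-\frac{p_0^2+2p_1+u^2p_1^2}{2u(1-up_0)}\,\zeta^2+O(\zeta^3),\qquad \Phi_u=p_0-\frac{\zeta s^2}{2}+O(s^3).$$

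*Proof.* For the first expansion, compare powers of $\zeta$ in $(u+\zeta)\Phi_u=1-(1-up_0)e^{-b_u\zeta}$. For the second, insert $a_u+b_u\zeta=(u+\zeta)(p_0+us^2/2)+O(s^3)$ in the exponential series. ∎

**Theorem 4.4.** *Let $n\ge1$, $0<\tau\le1$ and $0\le\varepsilon\le1$. Below, $c_\alpha>0$ depends only on $L,q,\alpha$.*

*(a) There is an absolute constant $L_0$ such that, for $L\ge L_0$ and $0<\delta\le1$,*
$$\inf_{\bar\psi}\ \sup_{\theta\in\Theta(\tau,\delta,\varepsilon)}E|\bar\psi-\psi|\ \asymp\ \min\Big\{1,\frac{(n\tau)^{-1/2}+\varepsilon}{\tau^2\delta^3}\Big\},$$
*where the infimum is over all estimators. The same holds for estimating $B$ under the loss $\|\bar B-B\|/\tau$. Every interval with coverage $1-\alpha$ on $\Theta(\tau,\delta,\varepsilon)$ has maximal expected length at least $c_\alpha\mathcal R_3(\delta)$ there.*

*(b) Let $\theta$ satisfy the assumptions with $L/2$ and $0$ in place of $L$ and $\varepsilon$, and let its $B$ be proportional. There is a $\theta'\in\Theta(\tau,0,\varepsilon)$ such that every estimator of $\psi$ has risk at least $c\mathcal R_2(\delta(B))$ at $\theta$ or at $\theta'$. Every interval with coverage $1-\alpha$ on $\Theta(\tau,0,\varepsilon)$ has expected length at least $c_\alpha\mathcal R_2(\delta(B))$ at $\theta$ itself.*

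*Proof.* The upper bounds in (a) follow from Theorem 4.2. For the lower bounds, let $r=1+\eta$ with $0<\eta\le\eta_0$, where $\eta_0\le 1$ is a small constant. We construct two exactly linear parameters $\theta_u$, $u\in\{1,r\}$, with common laws of $X$ and $T^c$.

*The pair for (a).* Take $p_0=s$, and let $p_1$ be the root near zero of
$$s^2+2p_1=\frac{rp_1^2}{1-(1+r)s}.\tag{4.1}$$
By the implicit function theorem, $p_1=-s^2/2+O(s^4)$ is analytic in $(s,r)$ for $|s|\le s_0$ and $r\in[1,2]$, where $s_0$ is an absolute constant. Decrease $s_0$ so that $\partial_sa_u$ and $\partial_sb_u$ lie in $[1/2,3]$ for $u\in[1,2]$.

For both $u=1$ and $u=r$ we have $r+u^2=u(1+r)$. By (4.1), the coefficient of $\zeta^2$ in Lemma 4.3 is therefore
$$-\frac{(1+r)p_1^2}{2\{1-(1+r)s\}}$$
for both values of $u$. Thus $\Phi_r-\Phi_1=O(\zeta^3)$. Now set
$$s=s_0t,\qquad \zeta=2\delta Z_1/s_0,\qquad Z'B^{(u)}(t)=a_u+b_u\zeta,\qquad \pi_u=\frac1{2(u+\zeta)}.$$
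The hazards lie in $[s_0/2,\,3s_0+6]$, and $B_1^{(u)}(\tau)\ge\tau\delta$. So both parameters belong to $\Theta(\tau,\delta,0)$ once $L$ exceeds an absolute constant. They have $Q^{(u)}=\Phi_u/2$. Put $j=3$.

*The pair for (b).* Write $\delta=\delta(B)$ and $Z'B(t)=s(1+\zeta)$, where $s=B_0(t)$ and $\zeta$ is linear in $Z$. Then $0\le s\le L$, $L^{-2}\le1+\zeta\le L^2$ and $|\zeta|\le C\delta$. Take $p_0=1-e^{-s}$ and $p_1=se^{-s}-p_0$, so that $a_1=b_1=s$. Set
$$Z'B^{(u)}(t)=a_u+b_u\zeta,\qquad \pi_u=\pi\,\frac{1+\zeta}{u+\zeta}.$$
Then $\theta_1=\theta$, and $\theta_r\in\Theta(\tau,0,0)$ if $\eta_0$ is small. Here $Q^{(u)}=\pi(1+\zeta)\Phi_u$, and $\Phi_r-\Phi_1=O(\zeta^2)$ by Lemma 4.3. Put $j=2$.

*The distance between the two laws.* In both cases, $\Phi_r-\Phi_1$ is analytic in $(r,s,\zeta)$ near a fixed compact box containing all values that occur. It vanishes at $r=1$, to order $j$ at $\zeta=0$, and, by Lemma 4.3, to order three at $s=0$. It is therefore $\eta s^3\zeta^j$ times a smooth function on the box, which gives
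$$|\partial_tQ^{(r)}_t-\partial_tQ^{(1)}_t|\le C\eta\tau^2\delta^j\quad\text{for almost every }t\le\tau.\tag{4.2}$$
On the other hand, the two cure fractions differ by at least $c\eta$, and $B_0^{(r)}(\tau)-B_0^{(1)}(\tau)\ge c\eta\tau$.

Both $\partial_tQ_t^{(1)}$ and $1-Q_\tau^{(1)}$ are bounded away from zero. By (4.2), the squared Hellinger distance between the two laws of $(X,T^*\wedge\tau)$ is at most $C\eta^2\tau^5\delta^{2j}$, and censoring cannot increase it. Take
$$\eta=c_1\min\{1,(n\tau^5\delta^{2j})^{-1/2}\}.$$
The total variation distance between the two laws of the sample is then at most $Cc_1$.

*The term in $\varepsilon$.* If $\varepsilon>(n\tau)^{-1/2}$, take instead $\eta=c_1\min\{1,\varepsilon/(\tau^2\delta^j)\}$. Replace the latency of $\theta_r$ by $A=-\log(1-Q^{(1)}/\pi_r)$. By (4.2), for small $c_1$ this is a finite cumulative hazard with
$$|A(t,X)-Z'B^{(r)}(t)|\le C\eta\tau^2\delta^jt\le\varepsilon t.$$
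The modified parameter is admissible, and gives exactly the same law as $\theta_1$.

In either case $\eta\ge c_1\mathcal R_j(\delta)/2$, and the total variation distance $v$ can be made as small as we please through $c_1$. Any estimator then has risk at least $c\eta(1-v)$ at one of the two parameters. An interval with coverage $1-\alpha$ contains both cure fractions with probability at least $1-2\alpha-v$ under $\theta_1$. These two facts prove the theorem. ∎

**Remark 4.5.** By part (a), uniformly consistent estimation is possible if and only if $n\tau^5\delta^6\to\infty$ and $\varepsilon=o(\tau^2\delta^3)$. The incidences used in its proof are rational functions of one covariate, and the laws of $X$ and $T^c$ are held fixed. Knowing these laws, or knowing that $\pi$ is analytic, would not improve the rate.

## 5. Fixed follow-up and efficiency

In this section $\varepsilon=0$, and $\theta$ is a fixed interior parameter with $\delta(B)>0$. We correct $\hat\psi$ by a growing number of the restrictions in (2.1). Reaching efficiency in this way is an idea of Chamberlain (1987). Theorem 3.3 supplies the nondegeneracy that it needs.

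Let $\mathbb T\ni\tau$ be a countable dense subset of $(0,\tau]$, and put $M^c(t)=N^c(t)-\Lambda(T\wedge t)$. Enumerate as $m_1,m_2,\dots$ the mean-zero variables
$$1_R(X)\{W(t)-W(\tau)H_t(Z)\}\quad\text{and}\quad 1_R(X)M^c(t),$$
where $t\in\mathbb T$ and $R$ is a rectangle with rational corners. Let $m_0=1-W(\tau)/F_\tau(Z)$, which has mean $\psi$. These variables are uniformly bounded.

Each $m_k$ involves at most two values of $B$. Let $J_k$ be its expected gradient with respect to these values. We regard $J_k$ as a finitely supported vector, acting on arbitrary maps $b:\mathbb T\to\mathbb R^q$. For variables of the second kind, $J_k=0$. For those of the first kind,
$$J_kb=-E\{1_R(X)Q_\tau\dot H_t(b)\},\qquad 
\dot H_t(b)=\frac{(1-F_t)Z'b(t)-H_t(1-F_\tau)Z'b(\tau)}{F_\tau}.\tag{5.1}$$
For a finitely supported sequence $\lambda$, put $\phi_\lambda=m_0-\psi-\sum_{k\ge1}\lambda_km_k$ and $J_\lambda=J_0-\sum_{k\ge1}\lambda_kJ_k$.

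**Lemma 5.1.** *The affine set $\mathcal G=\{\phi_\lambda:J_\lambda=0\}$ is nonempty. The element $\phi$ of smallest norm in its $L^2$-closure is the efficient influence function for $\psi$. It is orthogonal to all square integrable integrals $\int g(t,X)\,dM^c$. Furthermore, there is a bounded map $b$ such that $E\phi_\lambda\phi=E\phi^2-J_\lambda b$ for all $\lambda$.*

*Proof.* Suppose that $J_kb=0$ for all $k\ge1$. Then $\dot H_t(b)=0$ on $\mathcal Z$ for $t\in\mathbb T$. Solving (5.1) for $b(t)$ shows that $b$ extends to a Lipschitz function with $b(0)=0$, and then $\dot H_t(b)=0$ for all $t$. For small $u$ we thus have $B+ub\in\mathcal B$ and $\rho(B,B+ub)=O(u^2)$. Theorem 3.3 forces $b=0$. By linear algebra, $J_0$ is a finite combination of the $J_k$ with $k\ge1$, so $\mathcal G$ is nonempty.

By minimality, $\phi$ is orthogonal to $\sum\lambda_km_k$ whenever $\sum\lambda_kJ_k=0$. The linear functional $\lambda\mapsto E(\phi\sum\lambda_km_k)$ therefore factors through $\sum\lambda_kJ_k$. That is, there is a map $b$ with
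$$E\phi m_k=-J_kb,\qquad k\ge1.\tag{5.2}$$
Since $E\phi_\lambda\phi=E\phi^2$ on $\mathcal G$, (5.2) gives the last identity of the lemma. We show below that $b$ is bounded.

Let $\kappa_t=\partial_tQ_t/(1-Q_t)$ be the population hazard, which is bounded away from zero and infinity. Put $M(t)=N(t)-\int_0^{T\wedge t}\kappa_s\,ds$. By martingale representation,
$$\phi=E(\phi\mid X)+\int a(t,X)\,dM+\int a^c(t,X)\,dM^c,$$
with square integrable integrands. Equation (5.2) for the variables of the second kind shows that the last term vanishes. This proves the orthogonality claim.

For bounded $a$, $\int a\,dM$ is the score at $u=0$ of the hazard $(1+ua)\kappa$. Differentiating $E\{W(t)\mid X\}=Q_t$ along this path gives
$$E\Big\{W(t)\int a\,dM\ \Big|\ X\Big\}=(1-Q_t)\int_0^ta\kappa\,ds=:\dot Q_t,$$
and this extends to square integrable $a$ by continuity. Equation (5.2) for the variables of the first kind now reads
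$$\dot Q_t=\dot Q_\tau H_t+Q_\tau\dot H_t(b),\qquad t\in\mathbb T.\tag{5.3}$$
Solve (5.3) for $Z'b(t)$, multiply by $Z$, and take expectations. Since $EZZ'$ is invertible, $b$ extends to an absolutely continuous function with $b(0)=0$ and $\partial_tb\in L^2$. In particular $b$ is bounded, and (5.3) holds for all $t$.

Equation (5.3) is the derivative of the model equation $Q_t=Q_\tau H_t$ in the direction $(\dot Q_\tau,b)$. Because $\theta$ is interior, directions with $\dot Q_\tau$ and $\partial_tb$ bounded give regular submodels. Such directions are dense, and the map from $(\dot Q_\tau,\partial_tb)$ to $a=\kappa^{-1}\partial_t\{\dot Q_t/(1-Q_t)\}$ is $L^2$-continuous. The law of $X$ is locally unrestricted. Hence $\phi$ belongs to the closed tangent space.

Finally, consider a submodel with score $S$ that leaves $G$ fixed. Differentiating $E(m_0-\sum\lambda_km_k)=\psi$ along it shows that $E\phi_\lambda S$ is the derivative of $\psi$ whenever $J_\lambda=0$. The same then holds for $\phi$, which is also orthogonal to the scores for $G$. So $\phi$ is a gradient of $\psi$ that lies in the tangent space. ∎

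Let $K=\lceil\log n\rceil$. Let $\hat m_k$ be $m_k$ computed with $\hat B$, $\hat W$ and $\hat\Lambda$, and let $\hat J_k$ be the sample mean of its gradient. Let $\hat\lambda\in\mathbb R^K$ minimise the quadratic function
$$\operatorname{Var}_n\Big(\hat m_0-\sum_{k=1}^K\lambda_k\hat m_k\Big)+\frac{|\lambda|^2}{K}+n^{1/4}\Big|\hat J_0-\sum_{k=1}^K\lambda_k\hat J_k\Big|^2,\tag{5.4}$$
where $\operatorname{Var}_n$ is the sample variance and $|\cdot|$ the Euclidean norm. Define $\check\psi=\mathbb P_n(\hat m_0-\sum_{k=1}^K\hat\lambda_k\hat m_k)$.

**Theorem 5.2.** *Let $\varepsilon=0$, and let $\theta$ be interior with $\delta(B)>0$. Then*
$$\sqrt n(\check\psi-\psi)=\sqrt n\,\mathbb P_n\phi+o_p(1)\ \to_d\ \mathrm N(0,\sigma^2),\qquad \sigma^2=E\phi^2\le\frac{C}{\tau^5\delta(B)^6},$$
*and $\check\psi$ is regular and semiparametrically efficient. The first term of (5.4), evaluated at $\hat\lambda$, is consistent for $\sigma^2$.*

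*Proof.* Write $\tilde O_p$ for $O_p$ up to powers of $\log n$. Let $\lambda_n$ minimise the population version of (5.4), and put $\phi_n=\phi_{\lambda_n}$. Comparison with fixed elements of $\mathcal G$ shows that the minimum is at most $\sigma^2+o(1)$. Hence
$$E\phi_n^2\le\sigma^2+o(1),\qquad |\lambda_n|^2=O(K),\qquad |J_{\lambda_n}|=O(n^{-1/8}).$$
By Lemma 5.1, $E\phi_n\phi=\sigma^2+O(K^{1/2}n^{-1/8})$. It follows that $\phi_n\to\phi$ in $L^2$.

By Theorem 4.2, $\|\hat B-B\|=O_p(n^{-1/2})$, and $\|\hat\Lambda-\Lambda\|$ has the same order. The truncation in $\hat W$ is inactive with probability tending to one. So all the sample covariances and gradients in (5.4) have errors $\tilde O_p(n^{-1/2})$. The Hessian of (5.4) has eigenvalues at least $2/K$, and therefore $|\hat\lambda-\lambda_n|=\tilde O_p(n^{-1/4})$. This also proves consistency of the variance estimator.

Each $m_k$ is a smooth function of at most two values of $B$ and of $\Lambda(T\wedge t_k)$, for some $t_k\le\tau$. Let $u_k$ be its derivative in the last argument, which is bounded, and put $\ell_k(t)=E\,u_k1\{T\wedge t_k\ge t\}$. A Taylor expansion gives, uniformly in $0\le k\le K$,
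$$\mathbb P_n\hat m_k=\mathbb P_nm_k+J_k(\hat B-B)+\int\ell_k\,d(\hat\Lambda-\Lambda)+\tilde O_p(n^{-3/4}).\tag{5.5}$$
The only remainder that needs comment is $(\mathbb P_n-E)\,u_k\,v(T\wedge t_k)$, evaluated at $v=\hat\Lambda-\Lambda$. With probability tending to one, $v$ lies in a class of functions of uniformly bounded variation with $\|v\|\le n^{-1/2}\log n$. This class has bracketing entropy $O(1/x)$ at scale $x$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.11 and Lemma 19.36) then bounds the remainder by $\tilde O_p(n^{-3/4})$.

By (5.5), $\mathbb P_n\hat m_k=\tilde O_p(n^{-1/2})$ for $k\ge1$, so we may replace $\hat\lambda$ by $\lambda_n$ in $\check\psi$. Also $J_{\lambda_n}(\hat B-B)=\tilde O_p(n^{-5/8})$. With $\bar\ell_n=\ell_0-\sum\lambda_{n,k}\ell_k$, we obtain
$$\check\psi-\psi=\mathbb P_n\phi_n+\int\bar\ell_n\,d(\hat\Lambda-\Lambda)+o_p(n^{-1/2}).\tag{5.6}$$
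The identity $E\phi_n=0$ holds for every censoring law, when $\phi_n$ is computed with that law and the same $\lambda_n$. Differentiating it along $d\Lambda_u=(1+u\bar\ell_n)\,d\Lambda$, and using Lemma 5.1, gives
$$\int\bar\ell_n^2\,d\Lambda=-E\Big\{(\phi_n-\phi)\int\bar\ell_n\,dM^c\Big\}.$$
By the Cauchy–Schwarz inequality, $\int\bar\ell_n^2\,d\Lambda\le E(\phi_n-\phi)^2\to0$. With probability tending to one, the integral in (5.6) equals a martingale integral with variance $O(n^{-1}\int\bar\ell_n^2\,d\Lambda)$. It is therefore $o_p(n^{-1/2})$, and the expansion in the theorem follows.

An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). By the local asymptotic minimax theorem (ibid., Theorem 25.21), $E|\mathrm N(0,\sigma^2)|$ is at most the limiting local maximum of $\sqrt n\,E|\hat\psi-\psi|$. Theorem 4.2 now gives the bound on $\sigma^2$. ∎

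## 6. Concluding remarks

Under our assumptions, a linear hazard can replace both sufficient follow-up and a model for the incidence. Theorem 4.4 shows that this is costly in two ways. The worst-case sample size grows like $\tau^{-5}\delta^{-6}$, and a departure from linearity of order $\tau^2\delta^3$ can shift the cure fraction by a fixed amount without changing the law of the data.

Some questions remain. The constant in Lemma 3.2 comes from a compactness argument and is not explicit, although it does not enter the definition of $\hat\psi$ or $I_n$. We have not studied the numerical minimisation of $\Psi_n$. The best finite-sample rate at a given nonproportional $B$ may be better than the worst-case rate, and we have not determined it. Finally, we have not treated censoring that depends on the covariates in an unknown way.

## Appendix A. Proof of Lemma 3.2

Write $\eta=r-1$. If the lemma fails, there is a sequence of configurations with $\omega/(|\eta|V^3)\to0$. We suppress the index and pass to subsequences freely.

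*Normalisation.* The supremum defining $V$ is attained, so after decreasing $\bar f$ we may assume that it is attained at $\bar f$. The substitution
$$(f,y,r,h)\mapsto(rf,\ y+h,\ 1/r,\ -h)$$
preserves the hypotheses. It changes the sign of $E_k$ and multiplies $V$ and $\omega$ by $r$. We may therefore also assume that $V=\bar f|y(\bar f)|$.

Divide $y$ and $h$ by $y(\bar f)$, and put $\nu=|\eta|+|h|$ for the new $h$. The function $E_k$ is homogeneous of degree $k$ in $(y,h)$, and the divisor has absolute value $V/\bar f\le L_1$. Hence $y(\bar f)=1$, $|h|\le2$, $|y(f)|\le\bar f/f$, and, uniformly in $f$,
$$E_k(f,y(f))=E_k(\bar f,1)+o(\nu\bar f^3/f),\qquad k=2,3.\tag{A.1}$$
We shall use the decomposition
$$E_k=\{(y+h)^k-y^k\}g_k(rf)+y^k\{g_k(rf)-g_k(f)\}.\tag{A.2}$$
It shows that, for bounded $y$, $E_k$ and each of its partial derivatives in $(f,y)$ are $O(\nu)$. Note also that $g_2=1+f+f^2+\cdots$ and $g_3=2+3f+4f^2+\cdots$.

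*Case 1: $\bar f\to0$ and $h=O(\nu\bar f)$.* Then $|\eta|/\nu\to1$, and we may assume that $h/(\eta\bar f)$ has a finite limit $\mu$. Put $s=f/\bar f$ and $v=sy(f)\in[-1,1]$. By (A.2), uniformly in $s\in(0,1]$,
$$\frac{sE_2}{\eta\bar f}=v(2\mu+v)+o(1),\qquad \frac{s^2E_3}{3\eta\bar f}=v^2(2\mu+v)+o(1).$$
So (A.1) becomes
$$v(2\mu+v)=(2\mu+1)s+o(1),\qquad v^2(2\mu+v)=(2\mu+1)s^2+o(1).$$

In each configuration $v$ is continuous, tends to zero as $s\downarrow0$, and equals one at $s=1$. Fix $v_0\in(0,1)$ with $2\mu+v_0\ne0$. Choose points where $v=v_0$, and let $s_*$ be a limit of the corresponding values of $s$. In the limit, the left side of the first equation is nonzero, so dividing the second equation by the first gives $s_*=v_0$. The first equation then gives $2\mu+v_0=2\mu+1$, a contradiction.

*Case 2: $\bar f\to0$ and $|h|/(\nu\bar f)\to\infty$.* On $[0,\bar f]\times[-2,2]$,
$$\partial_yE_2=2h+O(\nu\bar f)=2h\{1+o(1)\},\qquad \partial_yE_3=6h(2y+h)+O(\nu\bar f).$$
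The level curve of $E_2$ through $(\bar f,1)$ has slope $O(\nu/|h|)$. It is therefore the graph of a smooth function $\bar y$ on $[0,\bar f]$, with $\bar y=1+o(1)$.

On $[\bar f/2,\bar f]$ we have $|y|\le2$, and (A.1) with $k=2$ gives $y-\bar y=o(\nu\bar f^2/|h|)$. By (A.1) with $k=3$, the function $\Gamma(f)=E_3(f,\bar y(f))$ is then constant on this interval up to $o(\nu\bar f^2)$. Taking first and second differences, we find points $f_1,f_2$ with
$$\Gamma'(f_1)=o(\nu\bar f),\qquad \Gamma''(f_2)=o(\nu).\tag{A.3}$$

Put $w=1+h$ and $\Delta=w(rw-1)=\eta w^2+hw$. Along the curve,
$$\gamma:=\partial_yE_3/\partial_yE_2=3(1+w)+o(1).$$
The other partial derivatives that we need agree, up to $o(\nu)$, with their values at $(0,1)$:

| | $\partial_f$ | $\partial_f^2$ | $\partial_f\partial_y$ | $\partial_y^2$ |
|---|---|---|---|---|
| $E_2$ | $rw^2-1$ | $2(r^2w^2-1)$ | $2(rw-1)$ | $0$ |
| $E_3$ | $3(rw^3-1)$ | $8(r^2w^3-1)$ | $9(rw^2-1)$ | $12h$ |

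It follows that
$$\Gamma'=\partial_fE_3-\gamma\,\partial_fE_2=-3\Delta+o(\nu),$$
so $\Delta=o(\nu)$ by (A.3). If $h=o(\nu)$ along a subsequence, then $w\to1$ and $|\Delta|/\nu\to1$ along it, which is impossible. Hence $|h|/\nu$ is bounded away from zero.

We have the identities $rw^2-1=\Delta+h$ and $r^2w^3-1=(rw+1)\Delta+h$. The first gives $\bar y'=-\partial_fE_2/\partial_yE_2=-1/2+o(1)$. Let $\mathcal D=\partial_f^2+2\bar y'\partial_f\partial_y+(\bar y')^2\partial_y^2$. Differentiating twice along the curve and eliminating $\bar y''$ gives $\Gamma''=\mathcal DE_3-\gamma\,\mathcal DE_2$. From the table,
$$\begin{aligned}
\mathcal DE_2&=2(r^2w^2-1)-2(rw-1)+o(\nu)=2r\Delta+o(\nu)=o(\nu),\\
\mathcal DE_3&=8(r^2w^3-1)-9(rw^2-1)+3h+o(\nu)=2h+o(\nu).
\end{aligned}$$
Thus $\Gamma''=2h+o(\nu)$ uniformly, which contradicts (A.3).

Cases 1 and 2 show that no violating sequence has $\bar f\to0$. Consequently, there is an $f_0>0$, depending only on $L_1$, such that the lemma holds for all configurations with $\bar f\le f_0$.

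*Case 3: $\bar f$ is bounded away from zero.* Fix $f_*\in(0,f_0]$ below every $\bar f$. Apply the result just obtained on $(0,f_*]$, to the configuration as it was before the division by $y(\bar f)$. If $V_*$ is the corresponding supremum, then
$$|\eta|V_*^3\le C\omega=o(|\eta|V^3).$$
After the division, this says that $y(f_*)\to0$ and $y(f_*)+h\to0$. In particular $h\to0$.

By (A.2), $E_k(f_*,y(f_*))=o(\nu)$, and so $E_k(\bar f,1)=o(\nu)$ by (A.1). Taking logarithms,
$$k\log(1+h)+\log g_k(r\bar f)-\log g_k(\bar f)=o(\nu),\qquad k=2,3.\tag{A.4}$$
Eliminating $h$ shows that $2\log g_3-3\log g_2$ changes by $o(\nu)$ between $\bar f$ and $r\bar f$. The derivative of this function is $f/\{(1-f)(2-f)\}$, which is bounded away from zero on that interval. Hence $\eta=o(\nu)$, and then $h=o(\nu)$ by (A.4). This contradicts $\nu=|\eta|+|h|$. ∎
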